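# For Which Life Distributions Is the Mean Residual Life Band Valid?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Wellner obtained a simultaneous confidence band for the mean residual life function under conditions that include a finite variance, and cautioned against its one-sided versions. We show that the lower band, unaltered, is asymptotically valid for every continuous life distribution at every confidence level of .683 or more. Apart from nearly constant samples, this holds uniformly in the distribution. The upper and two-sided bands are valid at all levels if and only if the distribution is attracted to the normal law. A necessary and sufficient condition for asymptotically exact coverage is also given.

## 1. Introduction and summary

Suppose $X_1,\dots,X_n$ are independent with a continuous d.f. $F$ on $[0,\infty)$ and finite mean $\mu$. Write $\bar F=1-F$ and $e(x)=E(X-x\mid X>x)$. Let $n(x)$ count the observations above $x$, and let $\hat e_n(x)$ be their average excess over $x$. Put $V_n=\sum(X_i-\bar X_n)^2$, and fix integers $k_n\to\infty$ with $k_n/n\to0$. The band of Hall and Wellner (2017, Corollary 5.2) is
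$$\hat e_n(x)\pm a\sqrt{V_n}/n(x)\qquad\text{for all }x\ge0\text{ with }n(x)\ge k_n .$$
(Their range differs from this by one spacing, which will not matter.) Set
$$T_n^\pm=V_n^{-1/2}\sup\{\pm n(x)(\hat e_n(x)-e(x)):\ n(x)\ge k_n\}.$$
The lower band fails when $T_n^+>a$, and the upper band when $T_n^->a$. The nominal error probabilities come from a Brownian motion $\mathbb W$ on $[0,1]$. They are $2\bar\Phi(a)$ for either side alone and $P(\sup|\mathbb W|>a)$ for both. We call a band *valid* at $F$ if the limit superior of its error probability is at most the nominal value.

Hall and Wellner expected skewness to make the one-sided bands less reliable. We ask for which $F$ each band is valid. When the variance is infinite, skewness may survive in the limit, and $T_n^\pm$ may have no limit law at all. Nevertheless:

* **The lower band is valid for every $F$ and every $a\ge1$** (Theorem 4.1). If $\mu=\infty$ it cannot fail, so no moment condition is needed.
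* The upper and two-sided bands are valid at all levels if and only if $F$ is in the domain of attraction of the normal law (Theorem 5.1).
* For $a>1$, the error probability of the lower band tends to its nominal value if and only if the variation within the $k_n$ largest observations is a vanishing fraction of $V_n$ (Theorem 5.2).

In Section 2 we find the subsequential limits for truncated samples. Each is a Brownian motion started from a compensated Poisson sum plus a normal variable. Section 3 shows that Brownian motion started from zero is the least favorable of these. The truncation is removed in Sections 4 and 5. Section 6 treats examples, including the Pareto laws outside Hall and Wellner's weak convergence theorem.

We close with some earlier work. Gaussian approximations for $\hat e_n$ are given by Yang (1978), Csörgő, Csörgő and Horváth (1986), and Csörgő and Zitikis (1996); they require a finite variance. Das and Ghosh (2016) allow infinite variance in bands for the mean excess plot, assuming a regularly varying tail and using critical values that depend on its index.

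For a single mean, Logan, Mallows, Rice and Shepp (1973) found the limits of Student's statistic in stable domains of attraction, and Giné, Götze and Mason (1997) characterized its asymptotic normality. Finite-sample tests for a nonnegative mean, based on other statistics, are due to Gaffke (2005), whose conjecture was proved by Vlassis and Thomas (2026), and to Zhu and Duchi (2026). Our Proposition 3.2 is the Poisson case of the Vlassis–Thomas theorem. We know of no earlier study of the present band for unrestricted $F$.

## 2. Subsequential limits of the mean residual life process

We use a quantile representation in the manner of Csörgő, Haeusler and Mason (1988). Let $U_1,\dots,U_n$ be independent and uniform on $(0,n)$, and let $N(t)=\#\{i:U_i<t\}$. For a nonincreasing $q\ge0$ on $(0,n)$ put
$$\bar q(t)=\frac1t\int_0^tq,\qquad Z(t;q)=\sum_{U_i<t}\{q(U_i)-\bar q(t)\},\qquad \tau(t;q)=\int_0^t\{q(u)-\bar q(t)\}^2du,$$
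and $s^2(q)=\tau(n;q)$. Let $V(t;q)$ be the sum of squared deviations of the numbers $q(U_i)$, $U_i<t$, from their own average.

We may take $X_i=Q_n(U_i)$, where $Q_n(t)=F^{-1}(1-t/n)$. Then $V_n=V(n;Q_n)$, and
$$n(x)=N(t),\qquad n(x)(\hat e_n(x)-e(x))=Z(t;Q_n)\qquad\text{at }t=n\bar F(x).\tag{2.1}$$
For bounded $q$, differentiation and the Cauchy–Schwarz inequality give
$$\tau(t;q)=\int_0^t(\bar q-q)^2,\qquad q(t)\le\bar q(t)\le\bar q(n)+s(q)t^{-1/2}.\tag{2.2}$$

Let $\Pi$ be a unit Poisson process on $(0,\infty)$ with points $\Gamma_1<\Gamma_2<\cdots$. Let $G$ be standard normal and $\mathbb B$ a standard Brownian motion, all three independent. Write $I$ for Lebesgue measure. If $\beta\ge0$ and $q\ge0$ is nonincreasing on $(0,\infty)$ with $\int(q\wedge q^2)<\infty$, we call
$$(Y,V)=\Big(\int q\,d(\Pi-I)+\sqrt\beta\,G,\ \ \int q^2d\Pi+\beta\Big)$$
the *$(q,\beta)$ pair*.

**Condition 1.** The functions $q_n\ge0$ on $(0,n)$ are nonincreasing and uniformly bounded, $n\ge t_n\to\infty$, and
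$$\bar q_n(n)\to0,\quad q_n\to q\text{ a.e.},\quad s^2(q_n)\to s^2<\infty,\quad s^2(q_n)-\tau(t_n;q_n)\to v.$$

If $q_n$ and $s(q_n)$ are bounded, the last three limits exist along a subsequence by Helly's theorem.

**Proposition 2.1.** *Under Condition 1, $w\equiv s^2-v-\int q^2\ge0$. If $(Y_0,V_0)$ is the $(q,w)$ pair, then, jointly in distribution,*
$$\sup_{t_n\le t\le n}\pm Z(t;q_n)\to\sup_{0\le u\le v}\pm\{Y_0+\mathbb B(u)\},\qquad Z(n;q_n)\to Y_0+\mathbb B(v),$$
$$V(t_n;q_n)\to V_0,\qquad V(n;q_n)\to V_0+v .$$

*Proof.* We omit $q_n$ from the notation. Put $\mu_n=\bar q_n(n)$ and $\epsilon_n=\bar q_n(t_n)$. By (2.2), $\epsilon_n\to0$.

Let $\mathcal G_t=\sigma(U_i\vee t:i\le n)$. Then $M(t)\equiv Z(n)-Z(t)=E[Z(n)\mid\mathcal G_t]$ is a martingale as $t$ decreases from $n$ to $t_n$. (It is a sum of martingales of the type used by Dubins and Gilat, 1978.) Its jumps are bounded by $\epsilon_n$, and its predictable variation is
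$$\int_t^n(\bar q_n-q_n)^2(u)\,\frac{N(u)}u\,du.$$
Since $E|N(u)/u-1|\le u^{-1/2}$, this differs from $s^2(q_n)-\tau(t)$ by $o_p(1)$, uniformly in $t\ge t_n$. With the latter continuous function as clock, the martingale central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4) shows that $M$ converges to Brownian motion on $[0,v]$. Reversing time, the $\mathcal G_{t_n}$-measurable process $Z(t)-Z(t_n)=M(t_n)-M(t)$ converges to $\mathbb B$ on $[0,v]$.

Given $\mathcal G_{t_n}$, the $N(t_n)$ remaining points are independent and uniform on $(0,t_n)$. Put $g_n=q_n-\epsilon_n$ on that interval. Then $\int g_n=0$ and $\int g_n^2\to s^2-v$, so $w\ge0$ by Fatou's lemma. The conditional characteristic function of $\sum_{U_i<t_n}(g_n(U_i),g_n^2(U_i))$ at $(\xi,\zeta)$ is $(1+\psi_n/t_n)^{N(t_n)}$, where
$$\psi_n=(i\zeta-\tfrac12\xi^2)\int g_n^2+\int r(g_n),\qquad r(u)=e^{i\xi u+i\zeta u^2}-1-i\xi u-(i\zeta-\tfrac12\xi^2)u^2.$$
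Here $r(u)=O(|u|^3)$, and $\int_T^{t_n}|g_n|^3\le\bar q_n(T)s^2(q_n)$. By (2.2) and bounded convergence on $(0,T)$, it follows that $\int r(g_n)\to\int r(q)$. Also $N(t_n)/t_n\to_p1$. Thus the conditional characteristic function converges in probability to that of $(Y_0,V_0)$. This gives both the limit and its independence of $\mathbb B$.

Finally, $V(t_n)=\sum_{U_i<t_n}g_n^2(U_i)-Z(t_n)^2/N(t_n)$, and
$$V(n)=\sum_{U_i<t_n}g_n^2(U_i)+\sum_{i\le n}h_n^2(U_i)+2(\epsilon_n-\mu_n)Z(t_n)-Z(n)^2/n,$$
where $h_n=\epsilon_n-\mu_n$ on $(0,t_n)$ and $h_n=q_n-\mu_n$ elsewhere. Since $|h_n|\le\epsilon_n$ and $\int h_n^2=s^2(q_n)-\tau(t_n)\to v$, the second sum tends to $v$ by Chebyshev's inequality. The terms involving $Z$ are $o_p(1)$. ∎

From now on let $t_n=k_n-k_n^{2/3}$. With probability tending to one, $N(t)\ge k_n$ implies $t\ge t_n$.

**Corollary 2.1.** *If in addition $\bar q_n(n)=O(n^{-1/2})$, the suprema in Proposition 2.1 may be taken over $\{t:N(t)\ge k_n\}$, and $V(t_n;q_n)$ may be replaced by the corresponding sum of squares for the $k_n$ smallest $U_i$.*

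*Proof.* Let $t_n'=k_n+k_n^{2/3}$. By (2.2), $\tau(t_n')-\tau(t_n)\le2k_n^{2/3}\bar q_n(t_n)^2\to0$. So $t_n$ and $t_n'$ give the same limits. With probability tending to one, the new quantities lie between their versions for $t_n$ and $t_n'$. Two ordered sequences with the same limit law differ by $o_p(1)$. ∎

## 3. Comparison of the limits with Brownian motion

Let $E,E_1,E_2,\dots$ be independent unit exponentials, independent of $G$. Let $\mathcal Y$ be the set of sequences $y_1\ge y_2\ge\dots\ge0$ with $\sum y_i^2\le1$. It is compact under coordinatewise convergence. For $y\in\mathcal Y$ let $H_y$ be the (continuous) d.f. of
$$S_y=\sqrt\beta\,G+\sum y_i(E_i-1),\qquad\beta=1-\sum y_i^2 .$$
The log characteristic function of $S_y$ is $-t^2/2+\sum\chi(ty_i)$, where $\chi$ is continuous and $\chi(u)=O(|u|^3)$. Since $y_i\le i^{-1/2}$, dominated convergence shows that $H_y(x)$ is jointly continuous in $(y,x)$.

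The next proof uses a variational method like that of Székely and Bakirov (2003).

**Proposition 3.1.** *If $a\ge1$, then $H_y(-a)\le\bar\Phi(a)$. The inequality is strict if $a>1$ and $y\ne0$.*

*Proof.* By continuity we may take $a>1$. It suffices to show that no $y\ne0$ maximizes $H_y(-a)$. Suppose one does. Then $H_y(-a)\ge\bar\Phi(a)>0$, so $-a$ is interior to the support of $S_y$. The density $p$ of $S_y$ is log-concave, so $p(-a)>0$.

In the *smooth case*, either $\beta>0$ or infinitely many $y_i$ are positive. The characteristic function then decays faster than any power, and all derivatives of $p$ are bounded and vanish at infinity. In the remaining *finite case*, $\sum y_i>a$, and $H_y(x)$ is smooth in $x$ and the positive weights for $x>-\sum y_i$.

For $y_i>0$ let $p_i$ be the density of $S_y+y_iE$. Taking Fourier transforms verifies
$$p=p_i+y_ip_i',\qquad -xp(x)=\beta p'(x)+\sum y_i^2p_i'(x).\tag{3.1}$$
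Likewise, with $\beta$ and the $y_i^2$ treated as free variables,
$$\partial H/\partial\beta=\tfrac12p',\qquad\partial H/\partial(y_i^2)=\tfrac12p_i'.$$

Evaluate everything at $x=-a$. No transfer of variance between components can increase $H$. Hence the $p_i'$ have a common value $c$, and $p'\le c$, with equality if $\beta>0$. Equality also holds if infinitely many $y_i$ are positive, because then $p_i'\to p'$. Now (3.1) gives $c=ap>0$, and its derivative gives
$$y_ip_i''=p'-c,\qquad -p+ap'=\beta p''+\sum y_i^2p_i''.$$
In the finite case these yield $(a^2-1)p=(p'-c)(\sum y_i-a)\le0$, a contradiction.

In the smooth case they yield $(a^2-1)p=\beta p''$. So $\beta>0$, $p''(-a)>0$ and $p'(-a)=c>0$. Now $p''$ has at most two changes of sign. Indeed, this is true for a normal density; it is preserved by convolution with an exponential density, by Rolle's theorem; and it passes to pointwise limits.

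If $p'(x_0)>c$ for some $x_0<-a$, then, since $p'(\pm\infty)=0$, the function $p''$ would take the signs $+,-,+,-$ in that order. Thus $p'\le c$ on $(-\infty,-a]$. As $p'(-\infty)=0$, we get $p_1'(-a)=\int_0^\infty p'(-a-y_1u)e^{-u}du<c$, again a contradiction. ∎

The next result is a limiting case of the theorem of Vlassis and Thomas (2026). For completeness we give a proof, which adapts their use of chains to continuous time.

**Proposition 3.2.** *Let $z_1,\dots,z_d>0$, let $\mathbf N$ have independent Poisson coordinates with means $\nu_j>0$, and put $\lambda=\sum\nu_jz_j$. For a vector $m$ of counts, let $K(m)$ be the probability that a sum of independent exponentials, $m_j$ of which have mean $z_j$, is at most $\lambda$. Then $P(K(\mathbf N)\le\alpha)\le\alpha$ for $0<\alpha<1$.*

*Proof.* Scale so that $\lambda=1$. Let $\mathbf N(t)$ be a Poisson process with rates $\nu_j$, and put $g_t(m)=P\{K(m+\mathbf N(1-t))>\alpha\}$. Choose $L$ so that $K(m)\le\alpha$, and hence $g_t(m)=0$, whenever $\sum m_j\ge L$.

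For a word $\sigma\in\{1,\dots,d\}^L$, let $m^i$ be the count vector of its first $i$ letters. Put
$$R_i=\sum_{l\le i}z_{\sigma_l}E_l,\qquad\pi_i(t)=P(R_i\le t<R_{i+1}),\qquad\Psi_\sigma(t)=\sum_{0\le i<L}\pi_i(t)g_t(m^i).$$
Then $\Psi_\sigma(0)=P(K(\mathbf N)>\alpha)$. Also $K(m^i)=P(R_i\le1)$ decreases in $i$. If $i_0$ is the first index at which it is at most $\alpha$, then $\Psi_\sigma(1)=P(R_{i_0}>1)\ge1-\alpha$. So it suffices to show that $\min_\sigma\Psi_\sigma$ is nonincreasing. This follows if $\Psi_\sigma'(t)\le0$ whenever $0<t<1$ and $\sigma$ is a minimizer at $t$.

Let $1_j$ be the $j$th unit vector. Since $\sum\nu_jz_j=1$, we have $\Psi_\sigma'=-\sum_j\nu_jz_jD_j$, where
$$D_j=\sum_{0\le i<L}\Big[\frac{\pi_i}{z_j}\{g_t(m^i+1_j)-g_t(m^i)\}-\pi_i'\,g_t(m^i)\Big].$$
Fix $j$ and write $z=z_j$. A superscript $+$ will denote convolution with the law of $zE$. Let $f_i$ be the density of $R_i$, with $f_0=0$ on $(0,\infty)$ and $f_0^+$ the density of $zE$. Then
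$$\pi_i=z_{\sigma_{i+1}}f_{i+1},\qquad\pi_i'=f_i-f_{i+1},\qquad\pi_i=\pi_i^++z(f_i^+-f_{i+1}^+).\tag{3.2}$$

Put $C_i=f_{i+1}/(zf_{i+1}^+)$ and $c_i=C_i-C_{i-1}$, so that $C_{-1}=0$ and $c_0\ge0$. For $i\ge1$, with $h=f_{i+1}^+$,
$$f_{i+1}f_i^+-f_if_{i+1}^+=z\,z_{\sigma_{i+1}}(h'^2-hh'')\ge0$$
by log-concavity. Hence every $c_i\ge0$.

Form $\sigma^J$ by inserting $j$ after the first $J$ letters of $\sigma$ and deleting the last letter. Then
$$\Psi_{\sigma^J}=\sum_{i<J}\pi_ig_t(m^i)+zf_J^+g_t(m^J)+\sum_{J\le i<L}\pi_i^+g_t(m^i+1_j).$$
In $\sum_{0\le J<L}c_J(\Psi_{\sigma^J}-\Psi_\sigma)$, the coefficient of $g_t(m^i+1_j)$ is $C_i\pi_i^+=\pi_i/z$. By (3.2), the coefficient of $g_t(m^i)$ is
$$c_izf_i^+-C_i\pi_i=-f_i+C_i(zf_{i+1}^+-\pi_i^+)=-\pi_i'-\pi_i/z.$$
So this sum equals $D_j$, which is therefore nonnegative at a minimizer. ∎

With $(Y_0,V_0)$ the $(q,w)$ pair, the limiting error probability of the lower band is bounded by
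$$\Lambda_a(q,w,v)=P\Big(Y_0+\sup_{0\le u\le v}\mathbb B(u)\ge a\sqrt{V_0+v}\Big).$$

**Theorem 3.1.** *Suppose $a\ge1$ and $q,w,v$ are not all zero. Then*
$$\Lambda_a(q,w,v)\le2\bar\Phi(a).$$
*If $v=0$, the bound improves to $\bar\Phi(a)$. For $a>1$, equality holds in the display if and only if $q=0$ and $w=0$.*

*Proof.* Put $Y=Y_0+\mathbb B(v)$ and $V=V_0+v$. These have the law of the $(q,\beta)$ pair with $\beta=w+v$. On $\{V>0\}$ define
$$y=(q(\Gamma_i)/\sqrt V)_{i\ge1}\in\mathcal Y,\qquad K=H_y(-Y/\sqrt V).$$
We claim that
$$P(V>0,\ K\le\alpha)\le\alpha,\qquad0<\alpha<1.\tag{3.3}$$
If $\beta=0$ and $q$ takes finitely many values, this is Proposition 3.2.

In general, approximate $q$ from below by such functions $q_r\uparrow q$. Replace the Gaussian part by an independent Poisson$(\beta r^2)$ number of jumps of size $1/r$, compensated by their mean. As $r\to\infty$, the resulting $Y$, $V$ and ordered jumps converge jointly in law. By continuity of $H$ and the portmanteau theorem, $P(V>0,K<\alpha)\le\alpha$ for every $\alpha$. This gives (3.3).

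If $P(V=0)>0$, then $Y=-\int q<0$ on that event. Hence Proposition 3.1 and (3.3) give
$$P(Y\ge a\sqrt V)\le P(V>0,\ K\le\bar\Phi(a))\le\bar\Phi(a).\tag{3.4}$$
The first inequality is strict if $a>1$, $\beta>0$ and $q\ne0$. For then $y\ne0$ with positive probability, and in that event $K\le\bar\Phi(a)$ also holds on an interval of values of $Y$ below $a\sqrt V$. Given $\Pi$, the variable $Y$ is nondegenerate normal, so that interval has positive probability.

The reflection principle, applied conditionally on $(Y_0,V_0)$, now gives
$$\Lambda_a(q,w,v)=2P(Y\ge a\sqrt V)-P\big(Y_0-|\mathbb B(v)|\ge a\sqrt V\big).$$
Both bounds follow. For $a>1$, equality requires $v>0$, and then $q=0$ by the strict form of (3.4). It also requires $w=0$, since otherwise the last probability is positive. The converse is clear. ∎

## 4. The lower band

**Theorem 4.1.** *Let $a\ge1$. For every $F$,*
$$\liminf_{n\to\infty}P\Big(e(x)\ge\hat e_n(x)-\frac{a\sqrt{V_n}}{n(x)}\ \text{ whenever }n(x)\ge k_n\Big)\ge1-2\bar\Phi(a).\tag{4.1}$$
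*Moreover, for any sequence $l_n\to\infty$,*
$$\limsup_{n\to\infty}\ \sup_F\ P_F\big(T_n^+>a,\ V_n\ge l_n\bar X_n^2\big)\le2\bar\Phi(a).\tag{4.2}$$

The side condition in (4.2) can be checked from the data. It excludes only samples whose coefficient of variation is below $(l_n/n)^{1/2}$. Some such exclusion is needed: if $F$ has mass $n^{-2}$ near $0$ and the rest in a sufficiently short interval near $1$, the band fails with probability close to one.

*Proof.* For fixed $F$, $\bar X_n\to\mu$ and $V_n/n\to\operatorname{Var}X\in(0,\infty]$ almost surely. So (4.1) follows from (4.2) with $l_n=\sqrt n$.

To prove (4.2), let $F$ depend on $n$, and pass to a subsequence along which the probabilities converge. Fix $\delta\in(0,1]$ and put $Q_n^\delta=Q_n\wedge Q_n(\delta)$. Outside an event of probability at most $\delta$, no $U_i$ is below $\delta$. Truncation then leaves the observations unchanged and can only lower the centering, so
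$$V_n=V(n;Q_n^\delta),\qquad Z(t;Q_n)\le Z(t;Q_n^\delta)\quad\text{for all }t.$$
By (2.1), Proposition 2.1 and the portmanteau theorem,
$$\limsup P(T_n^+>a)\le\delta+\Lambda_a(q,w,v)\tag{4.3}$$
along any subsequence on which some rescaling $q_n=Q_n^\delta/b_n$ satisfies Condition 1.

Take $b_n=s(Q_n^\delta)>0$, so that $s(q_n)=1$. We may assume that $\bar q_n(n)$ has a limit in $[0,\infty]$.

If the limit is $0$, then $q_n\le q_n(\delta)\le\delta^{-1/2}+o(1)$ by (2.2). So Condition 1 holds along a subsequence, with $\int q^2+w+v=1$. By (4.3) and Theorem 3.1, the limiting probability in (4.2) is at most $\delta+2\bar\Phi(a)$.

If the limit is positive, note that the average of the $q_n(U_i)$ has mean $\bar q_n(n)$ and variance $n^{-2}$, while $EV(n;q_n)\le1$. The truncated sample therefore violates the side condition with probability tending to one. The limiting probability is then at most $\delta$.

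Since $\delta$ is arbitrary, (4.2) follows. ∎

## 5. The upper and two-sided bands; exact coverage

Put $\ell(x)=E(X\wedge x)^2$. Let $\rho_nV_n$ be the sum of squared deviations of the $k_n$ largest observations from their own average.

**Condition 2.** $x^2\bar F(x)/\ell(x)\to0$ as $x\to\infty$.

This is Lévy's criterion for the domain of attraction of the normal law. It is equivalent to slow variation of $\ell$, and to slow variation of $E[X^2;X\le x]$.

**Theorem 5.1.** *Under Condition 2, the lower, upper and two-sided bands are valid for every $a>0$. If Condition 2 fails, then*
$$\limsup_{a\to\infty}\ \frac{\limsup_nP(T_n^->a)}{\bar\Phi(a)}=\infty,\tag{5.1}$$
*so the upper and two-sided bands are invalid at some arbitrarily high confidence levels.*

*Proof.* Assume Condition 2. Then $\operatorname{Var}(X\wedge x)$ is slowly varying and of the same order as $\ell(x)$. Karamata's theorem gives $E(X-x)^+=o(\ell(x)/x)$. Choose $b_n\to\infty$ with $n\operatorname{Var}(X\wedge b_n)\sim b_n^2$. If $c_n/b_n\to0$ slowly enough, then
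$$n\bar F(c_n)\to0,\qquad nE(X-c_n)^+=o(b_n),\qquad n\operatorname{Var}(X\wedge c_n)\sim b_n^2 .$$
Put $q_n=(Q_n\wedge c_n)/b_n$. With probability tending to one, no observation is truncated, and
$$|Z(t;Q_n)/b_n-Z(t;q_n)|\le o(1)\,N(t)/t\quad\text{for all }t.$$
The supremum of the mean-one reverse martingale $N(t)/t$ is $O_p(1)$. Also $\bar q_n(n)\le\mu/b_n=O(n^{-1/2})$. Corollary 2.1 applies with $q=0$ and $s=1$. Thus every subsequence has a further subsequence, and a $w\in[0,1]$, for which
$$(T_n^+,T_n^-,\rho_n)\to_d\Big(\sup_{[w,1]}\mathbb W,\ \sup_{[w,1]}(-\mathbb W),\ w\Big).\tag{5.2}$$
This proves the first assertion.

If Condition 2 fails, choose $x_j\to\infty$ and $c>0$ with $x_j^2\bar F(x_j)\ge c\,\ell(x_j)$. Take $n=\lfloor1/\bar F(x_j)\rfloor$. The event $\max X_i\le x_j$ has probability tending to $e^{-1}$. Given this event, the sample comes from $F$ conditioned on $[0,x_j]$, whose mean $\mu_j$ satisfies
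$$n(\mu-\mu_j)\ge n\bar F(x_j)(x_j-\mu)\sim x_j .$$
Let $q_n$ be the function $Q_n$ for this conditional law, divided by $x_j$. Then $q_n\le1$, $\bar q_n(n)\to0$ and $s^2(q_n)\le1/c+o(1)$. Apply Proposition 2.1 along a subsequence, and consider only the age $x=0$. We obtain a $(q,\beta)$ pair $(Y,V)$, with $EV=s^2<\infty$, such that
$$\limsup_nP(T_n^->a)\ge e^{-1}P(1-Y>a\sqrt V)\quad\text{for every }a>0.$$

If (5.1) were false, $R=(1-Y)^+/\sqrt V$ would satisfy $P(R>a)\le C\bar\Phi(a)$ for some $C$ and all $a>0$. (Here $V>0$ almost surely, because $Y\le0$ on $\{V=0\}$.) For $\theta>0$ put
$$L_\theta=\exp\{\theta(1-Y)-\theta^2V/2\}\le e^{R^2/2}.$$
Since $e^{-u-u^2/2}\ge1-u$ and $e^{-u}\le1-u+u^2/2$ for $u\ge0$,
$$EL_\theta=\exp\Big\{\theta+\int(e^{-\theta q-\theta^2q^2/2}-1+\theta q)\Big\}\ge e^\theta,\qquad EL_\theta^2\le e^{2\theta+2\theta^2s^2}.$$
Split the expectation at $R=A\equiv2(s+1)\theta$, and use the Cauchy–Schwarz inequality on $\{R>A\}$:
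$$e^\theta\le1+C\int_0^Aae^{a^2/2}\bar\Phi(a)\,da+\sqrt C\,e^{\theta+\theta^2s^2-A^2/4}=O(\theta).$$
This is impossible for large $\theta$, so (5.1) holds. The nominal error probabilities are at most $4\bar\Phi(a)$, which gives the last assertion. ∎

**Condition 3.** $\rho_n\to_p0$.

**Theorem 5.2.** *Under Condition 3, the error probabilities of all three bands converge to their nominal values for every $a>0$. Conversely, if $P(T_n^+>a)\to2\bar\Phi(a)$ for a single $a>1$, then Condition 3 holds.*

*Proof.* The range of the $k_n$ largest observations is at most $(2\rho_nV_n)^{1/2}$, and the least of them is at most $(\sum X_i^2/k_n)^{1/2}$. Condition 3 therefore gives $\max X_i^2/\sum X_i^2\to_p0$. By O'Brien (1980), this is equivalent to slow variation of $E[X^2;X\le x]$. So (5.2) applies, and necessarily $w=0$.

For the converse, take any subsequence. Put $b_n=s(Q_n^1)$, and note that $b_n^2/n$ is bounded away from zero. For $\delta=1,\frac12,\frac13,\dots$ let
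$$q_n^\delta=Q_n^\delta/b_n,\qquad\gamma_n^\delta=Q_n(\delta)/b_n,\qquad v_n^\delta=\int_{t_n}^n(\bar q_n^\delta-q_n^\delta)^2.$$
Then $\bar q_n^\delta(n)=O(n^{-1/2})$. The difference $q_n^\delta-q_n^1$ lies between $0$ and $\gamma_n^\delta$, and vanishes on $[1,n)$. Minkowski's inequality gives
$$\big|(v_n^\delta)^{1/2}-(v_n^1)^{1/2}\big|\le\gamma_n^\delta\,t_n^{-1/2}.\tag{5.3}$$

Suppose some sequence $\gamma_n^\delta$ is unbounded. We may then take $\delta<\bar\Phi(a)$ and $\gamma_n^\delta\to\infty$. By (2.2), $\gamma_n^\delta=O(s(q_n^\delta))$. Since $v_n^1\le1$, (5.3) gives $v_n^\delta/s^2(q_n^\delta)\to0$. Thus the functions $q_n^\delta/s(q_n^\delta)$ satisfy Condition 1 along a subsequence, with $v=0$. By (4.3) and Theorem 3.1, $2\bar\Phi(a)\le\delta+\bar\Phi(a)$, a contradiction.

So every sequence $\gamma_n^\delta$ is bounded. Along a diagonal subsequence, $Q_n/b_n$ converges a.e. to a finite function $q$, and each $q_n^\delta$ satisfies Condition 1. The limits $q^\delta$ agree with $q$ a.e. on $(\delta,\infty)$ and increase to $q$ as $\delta\downarrow0$. By (5.3), $v$ does not depend on $\delta$. Neither does $w$, because
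$$s^2(q_n^\delta)-s^2(q_n^1)\to\int_0^1\{(q^\delta)^2-(q^1)^2\}.$$
By (4.3), $2\bar\Phi(a)\le\delta+\Lambda_a(q^\delta,w,v)$.

Let $\delta\downarrow0$. If $\int_0^1q=\infty$, the first coordinate of the $(q^\delta,w)$ pair tends almost surely to $-\infty$, which contradicts this inequality. So $\int_0^1q<\infty$, and the pairs converge almost surely to the $(q,w)$ pair. Hence $\Lambda_a(q,w,v)\ge2\bar\Phi(a)$. Theorem 3.1 forces $q=0$ and $w=0$, and so $v=1$.

Corollary 2.1 now shows that $\rho_n\to_p0$ for each truncated sample. That sample differs from the original with probability at most $\delta$. Thus every subsequence has a further subsequence along which $\rho_n\to_p0$. ∎

## 6. Examples

If the variance is finite, Condition 3 holds because $k_n/n\to0$. This covers the exponential and Weibull laws. We consider heavier tails.

**Example 6.1** (Pareto). Let $\bar F(x)=(1+cx)^{-1/c}$ with $1/2\le c<1$, so that $Q_n(t)=\{(n/t)^c-1\}/c$.

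For $c=1/2$, Condition 2 holds with $b_n^2\sim4n\log n$. Let $k_n=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$. Then $\tau(t_n;Q_n\wedge c_n)\sim4n\log k_n$, so (5.2) holds with $w=\gamma$. For the choice $\gamma=1/2$ suggested by Hall and Wellner, the limit of $T_n^+$ is distributed as the larger of two independent standard normals. The coverage of the lower band tends to $\Phi(a)^2$, which is .9506 at nominal level .95.

For $c>1/2$, $s^2(Q_n^\delta)$ is of order $n^{2c}$, while $\int_{t_n}^n(\bar Q_n-Q_n)^2=O(n^{2c}t_n^{1-2c})$. So $v=0$ in (4.3), and the nominal .95 lower band has asymptotic coverage at least .975. Condition 2 fails, and (5.1) applies to the upper band.

**Example 6.2** (A barely finite mean). Let $\bar F(x)\sim1/(x\log^2x)$, and truncate at $c_n=n(\log n)^{-3/2}$. Then
$$n\bar F(c_n)\to0,\qquad nE(X-c_n)^+\sim n/\log n,\qquad n\ell(c_n)=O\big(n^2(\log n)^{-7/2}\big).$$
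Hence $(\mu-\bar X_n)\log n\to_p1$ and $\sqrt{V_n}=O_p(n(\log n)^{-7/4})$, so $T_n^-\to_p\infty$. The upper and two-sided bands have limiting coverage zero at every level, while (4.1) still holds.

## 7. Further problems

Two cases are not settled here. The first is the lower band for $a<1$, that is, at levels below about .683, when Condition 2 fails. An Edgeworth expansion with equal weights shows that Proposition 3.1 is false there, so another argument would be needed.

The second is the band with $k_n$ bounded. The Poisson jumps then fall inside the range of the supremum, and the reflection used in Theorem 3.1 is not available.
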